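# How Many Noise-Free Trajectories Does a Nonlinear Iterative Task Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of stored trajectories needed to replace the controller of an iterative task by a model-free policy is determined. The system has $n\ge2$ states and is unknown, time-varying and possibly open-loop unstable. The controller and the closed loop have $s$ bounded derivatives, and the closed loop contracts at rates between $a$ and $b$, with $0<a<b<1$. Trajectories are recorded exactly and start at random in a small ball around a nominal one. Suppose that $r=\log a/\log b$ is not an integer. If $s>r$, then $1+\binom{n-1+\lfloor r\rfloor}{\lfloor r\rfloor}$ trajectories are necessary and sufficient to stay near the nominal trajectory with high probability, however long the task is. One linear program per time step attains this number. If $s<r$, every method needs a number of trajectories exponential in the task length.

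## I. Introduction

When a task is executed repeatedly, the recorded executions can replace the controller that produced them. Rosolia, Zhang and Borrelli [1], building on Learning Model Predictive Control [2], write the current state as a convex combination of stored states and apply the same combination of stored inputs. They prove safety, stability and a cost bound for linear systems with convex cost and constraints. They also drive a nonlinear race car from eight stored laps, and explain this informally by local linearization. This leaves open when a few executions of a long nonlinear task are enough, and how few.

Sultangazin et al. [3] show that $n+1$ demonstrations suffice for a known feedback linearizable system. Pan, Castellano and Mallada [4] certify a nonparametric policy for discounted Lipschitz problems from data that cover the state space. Adang et al. [5] combine stored inputs with signed weights and bound the one-step error, without a closed-loop guarantee.

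In imitation learning, Simchowitz, Pfrommer and Jadbabaie [6] prove that errors can compound exponentially for every offline method when the plant may be unstable. They also show that a sufficiently spread density of demonstrated states prevents compounding. Other remedies use derivatives of the demonstrator [7], or open-loop stability or injected noise [8]. Plain recordings of a stabilizing controller need not offer any of these, and their spread vanishes exponentially along the task.

In this work we locate the boundary between the two behaviors for exact data near a nominal trajectory. If the closed loop contracts at rates between $a$ and $b$, the states stored at time $t$ may form a cloud of length $b^t$ and thickness $a^t$. A term of degree $k$ along the cloud hides the feedback gain across it when $b^k>a$. We show that each such term costs one more trajectory, and that no finite number suffices when the Taylor remainder itself hides the gain. The upper and lower bounds coincide for time-varying, possibly unstable plants, outside resonant values of the rates. In particular, local linearization justifies convex combinations of same-time data when $b^2<a$, and can fail when $b^2>a$.

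The main difficulty is the upper bound, because the fast direction may change with time and the cloud may fold. Normal forms for sequences of contractions [9], [10] control folding under narrow-band or Lyapunov regularity assumptions. We need neither. Instead we prove a Remez-type inequality whose exponent is sublinear in time.

Section II states the problem and Section III defines the policy. Section IV proves the upper and lower bounds, and Section V evaluates them on examples. The Remez-type inequality is proved in the Appendix.

## II. Problem Formulation

Consider the unknown system
$$x_{t+1}=f_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U_t\subseteq\mathbb R^{n_u},\tag{1}$$
where $n\ge2$ and the sets $\mathcal U_t$ are known, closed and convex. An unknown controller $u_t=\kappa_t(x_t)$, the *demonstrator*, has produced the stored trajectories $(x^j_t,u^j_t)_{t\ge0}$ for $j\in\{0,\dots,M\}$. Trajectory $0$ is the nominal one. We measure states and inputs from it, so that $x_t^0=0$ and $u_t^0=0$.

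Let $B_\rho$ be the closed Euclidean ball of radius $\rho$ about the origin. Define
$$F_t(x)=f_t(x,\kappa_t(x)),\qquad A_t=DF_t(0),\qquad \Phi_t=F_{t-1}\circ\dots\circ F_0 .$$

**Assumption 1.** For an integer $s\ge1$ and all $t$, the components of $\kappa_t$ and $F_t$ are $C^s$ on $B_1$, with partial derivatives of orders $1,\dots,s$ bounded by $\Lambda$. For $x\in B_1$, we have $\kappa_t(x)\in\mathcal U_t$ and $f_t(x,\cdot)$ is $\Lambda$-Lipschitz.

**Assumption 2.** For some $0<a\le b<1$ and $\Gamma\ge1$, and all $t\ge k$ and $v\in\mathbb R^n$,
$$\Gamma^{-1}a^{t-k}|v|\le|A_{t-1}\cdots A_kv|\le\Gamma b^{t-k}|v|.\tag{2}$$

**Assumption 3.** The initial states $x_0^1,\dots,x_0^M$ are independent and uniform on $B_\delta$.

We also treat the special case of Assumption 2 in which every rate is specified. It includes stable periodic $A_t$ with an invertible, diagonalizable monodromy matrix.

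**Assumption 4.** $A_t=S_{t+1}\operatorname{diag}(\mu)S_t^{-1}$, where $b=\mu_1\ge\dots\ge\mu_n=a$ and $\|S_t^{\pm1}\|\le\sqrt\Gamma$.

With multi-index notation, set
$$r=\frac{\log a}{\log b},\quad m=\lfloor r\rfloor,\quad N=\binom{n-1+m}{m},\quad N_\mu=\#\{\alpha\ne0:\mu^\alpha\ge a\}.\tag{3}$$
We call $\mu$ *non-resonant* if $\mu^\alpha=a$ only for $\alpha=e_n$, the last unit vector. In that case $r$ is not an integer.

A *learner* is any measurable rule, possibly randomized, that chooses $u_t$ from all stored data and its own history $x_0,u_0,\dots,x_t$. We call $M$ *sufficient* for a class of systems if, for every $p\in(0,1)$, there are $\delta\in(0,1)$ and a learner such that every system in the class satisfies
$$\mathbb P(x_t\in B_1\text{ for all }t\ge0)\ge1-p .$$
Here the data follow Assumption 3, and $x_0$ is uniform on $B_\delta$ and independent of them.

**Remark 1.** A finite task can be continued by a linear contraction. Our upper bounds therefore cover finite tasks, with constants independent of their length.

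**Remark 2.** Time plays the role of position along a track, and the maps at different times are unrelated. Our lower bounds do not concern a system known to be time-invariant, for which data from different times can be pooled.

## III. Proposed Approach

We keep the two equality constraints of the linear program in [1] and use only the data stored at the current time. We allow signed weights, and replace the cost-to-go by a bound on the input error. Choosing weights by such a bound follows the idea of minimal differentiation formulas [11].

### A. Q-function

Define
$$\begin{aligned}Q_t(x)=\min_{\lambda}\quad&\sum_{j=0}^M|\lambda_j|\,|x_t^j|^s+\sum_{2\le|\alpha|<s}\Big|\sum_{j=0}^M\lambda_j(x_t^j)^\alpha-x^\alpha\Big|\\ \text{s.t.}\quad&\sum_{j=0}^M\lambda_j=1,\qquad\sum_{j=0}^M\lambda_jx_t^j=x .\end{aligned}\tag{4}$$
This is a linear program whose size does not depend on the task length. Its only parameter is $s$.

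### B. Data-Based Policy

Given any minimizer $\lambda^*$ of (4) at $x=x_t$, we apply
$$u_t=\pi_t(x_t)=\operatorname{Proj}_{\mathcal U_t}\Big(\sum_{j=0}^M\lambda_j^*u_t^j\Big).\tag{5}$$

Expand $\kappa_t$ at the origin to order $s-1$. The constraints in (4) cancel the affine part, and the projection does not increase the distance to $\kappa_t(x)$. Hence, when $x$ and the stored states lie in $B_1$,
$$|\pi_t(x)-\kappa_t(x)|\le C\big(Q_t(x)+|x|^s\big).\tag{6}$$

### C. Dual Problem

Let $\mathcal P_t$ be the set of polynomials $P$ of degree less than $s$ whose coefficients of degree at least two lie in $[-1,1]$, and which satisfy $|P(x_t^j)|\le|x_t^j|^s$ for all $j$. In particular $P(0)=0$. Since $0\in\mathcal P_t$, linear programming duality gives
$$Q_t(x)=\sup_{P\in\mathcal P_t}P(x),\tag{7}$$
and (4) is feasible exactly when this supremum is finite.

## IV. Properties

Our main result is the following. The total number of stored trajectories is $M+1$.

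**Theorem 1.** *(Number of trajectories)* Fix $n\ge2$, $n_u\ge1$, $s\ge1$, $\Gamma\ge1$ and $\Lambda\ge5$.

1. Let $r$ be non-integer. For the class defined by Assumptions 1 and 2, the least sufficient $M$ is $N$ if $s>r$. No $M$ is sufficient if $s<r$.
2. Let $\mu$ be non-resonant. For the class defined by Assumptions 1 and 4, the least sufficient $M$ is $N_\mu$ if $s>r$. No $M$ is sufficient if $s<r$.

When $s>r$, policy (4)–(5) attains the least value in both cases.

The proof is completed at the end of this section. In Sections IV-A and IV-B, Assumptions 1–3 hold and $s>r$. Thus $s\ge m+1\ge2$.

Positive constants $C,c$ may change from line to line. They depend only on $n,n_u,s,\Lambda,\Gamma$, the rates and $p$. They do not depend on $t$, $M$, $\delta$ or the particular system. We take $\delta$ smaller than such a constant.

### A. Polynomials on the Stored States

Since $b^{m+1}<a$, we can fix $a_0<a$, $b_0\in(b,1)$, $\beta$ and $\sigma>1$ with
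$$b_0^{m+1}<\beta<\sigma\beta<a_0.\tag{8}$$
Under Assumption 4 we also arrange that $\mu^\alpha<\beta$ whenever $\mu^\alpha<a$.

We use standard adapted norms. Fix $a_1\in(a_0,a)$ and $b_1\in(b,b_0)$. Set $A_k=bI$ for $k<0$, let $A_{k,t}$ be the transition matrix from time $t$ to time $k$, and define
$$|v|_t^2=\sum_{k\ge t}b_1^{-2(k-t)}|A_{k,t}v|^2+\sum_{k<t}a_1^{2(t-k)}|A_{k,t}v|^2 .$$
By (2), $|v|\le|v|_t\le C|v|$. Shifting the index gives $a_1|v|_t\le|A_tv|_{t+1}\le b_1|v|_t$.

On the ball $|x|_t\le\rho_0$, the map $F_t-A_t$ has Lipschitz constant at most $C\rho_0$. For a small constant $\rho_0$ we therefore have on this ball
$$a_0|x-y|_t\le|F_t(x)-F_t(y)|_{t+1}\le b_0|x-y|_t.\tag{9}$$
The Lipschitz inverse function theorem also gives a *covering property*: the image of any sub-ball of radius $\varrho$ contains the ball of radius $a_0\varrho$ about the image of its center. In particular, the reachable set $\mathcal R_t=\Phi_t(B_{2\delta})$ satisfies
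$$B_{c\delta a_0^t}\subseteq\mathcal R_t\subseteq B_{C\delta b_0^t}.\tag{10}$$

Write $\|P\|_t=\max_{\mathcal R_t}|P|$ and $\gamma=\log b_0/\log a_0\in(0,1)$. The next lemma is proved in the Appendix.

**Lemma 1.** *(Remez-type inequality)* Let $\xi$ be uniform on $B_\delta$. For every $t$, every polynomial $P$ of degree less than $s$ and every $\eta\in(0,\frac12]$,
$$\mathbb P\Big(|P(\Phi_t(\xi))|<\eta^{\,C(t+1)^{1-\gamma}}\|P\|_t\Big)\le\eta.\tag{11}$$

**Lemma 2.** *(Norming)* Let $W_t$, $t\ge0$, be deterministic spaces of polynomials of degree less than $s$, each of dimension at most $M$. With probability at least $1-p$,
$$\|w\|_t\le C\sigma^t\max_{1\le j\le M}|w(x_t^j)|\qquad\text{for all }t\ge0,\ w\in W_t.\tag{12}$$

*Proof.* Fix $t$ and $\eta$, and let $\tau\le1$ be the factor multiplying $\|P\|_t$ in (11). We claim that a space of dimension $D$ satisfies $\|w\|_t\le(3/\tau)^D\max_{j\le D}|w(x_t^j)|$ for all its elements, with probability at least $1-D\eta$.

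The case $D=0$ is trivial. For $D\ge1$, fix an element $v$ with $\|v\|_t=1$. By Lemma 1, $|v(x_t^1)|\ge\tau$ with probability at least $1-\eta$. Condition on $x_t^1$, and apply the inductive claim to the subspace vanishing at $x_t^1$ and the other $D-1$ points. If $|w|\le1$ at all $D$ points, then
$$w'=w-\frac{w(x_t^1)}{v(x_t^1)}\,v$$
lies in that subspace and is bounded by $2/\tau$ at the points. Hence $\|w\|_t\le1/\tau+(3/\tau)^{D-1}(2/\tau)\le(3/\tau)^D$, which proves the claim.

The dimensions are bounded in terms of $n$ and $s$. Take $\eta=c/(t+1)^2$, so that the failure probabilities sum to at most $p$. Then
$$(3/\tau)^D\le\exp\big(C(t+1)^{1-\gamma}\log(t+2)\big)\le C\sigma^t.\qquad\blacksquare$$

**Lemma 3.** *(Slope)* Suppose that $M\ge N$, or that Assumption 4 holds and $M\ge N_\mu$. With probability at least $1-p$, we have $|\nabla P(0)|\le C\delta$ for all $t$ and all $P\in\mathcal P_t$.

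*Proof.* **Case $M\ge N$.** The idea is that a large slope would place the stored states near the graph of a polynomial of degree $m$. In this case only, $x_i$ denotes the $i$th coordinate of $x$, and $x_{-i}$ the remaining ones.

Let $W^i$ be spanned by $x_i$ and the monomials in $x_{-i}$ of degrees $1,\dots,m$. Its dimension is $N$. Apply Lemma 2 to each $W^i$ with failure probability $p/n$.

Let $g=|\partial_iP(0)|$ be the largest partial derivative of $P$ at the origin. The set $\mathcal P_t$ is convex and contains $0$. It therefore suffices to prove $g\le C\delta$ when $0<g\le1$, and then to take $C\delta<1$.

The polynomial $\tilde P(x)=P(gx)/g^2$ has coefficients in $[-1,1]$, vanishes at $0$, and has $|\partial_i\tilde P(0)|=1$. By the implicit function theorem, its zero set in a fixed neighborhood of $0$ is a graph over $x_{-i}$, with uniformly bounded derivatives up to order $m+1$. Let $q$ be the Taylor polynomial of degree $m$ of this graph. Then $q(0)=0$, and for a constant $c_1$,
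$$|x_i-q(x_{-i})|\le2|\tilde P(x)|+C|x|^{m+1}\qquad\text{on }B_{c_1}.$$

Let $\varrho=C\delta b_0^t$ be the outer radius in (10). If $\varrho\ge c_1g$, we are done. Otherwise, consider $w(x)=x_i-g\,q(x_{-i}/g)\in W^i$. At the stored states,
$$|w(x_t^j)|\le\frac{2\varrho^s}{g}+\frac{C\varrho^{m+1}}{g^m}\le\frac{C\delta^{m+1}\beta^t}{g^m}.$$
On the $i$th axis $w$ equals $x_i$, so (10) gives $\|w\|_t\ge c\delta a_0^t$. By (12) and (8),
$$g^m\le C\delta^m(\sigma\beta/a_0)^t\le C\delta^m.$$

**Case $M\ge N_\mu$.** Use the coordinates $S_t^{-1}x$, in which $A_t=\operatorname{diag}(\mu)$. This changes the bounds defining $\mathcal P_t$ only by constant factors. Call $\alpha\ne0$ *slow* if $\mu^\alpha\ge a$, and *fast* otherwise. Slow indices have $|\alpha|\le m$, and all indices of degree one are slow. Apply Lemma 2 to the span of the slow monomials.

We remove the fast terms of $P$ by solving the homological equations of normal form theory [9], [12]. We seek polynomials $P_k=\sum_{1\le|\alpha|<s}c_{k,\alpha}x^\alpha$, for $0\le k\le t$, such that $P_k$ is the Taylor polynomial of $P_{k+1}\circ F_k$. This means
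$$c_{k,\alpha}=\mu^\alpha c_{k+1,\alpha}+\ell_{k,\alpha},$$
where $\ell_{k,\alpha}$ is a bounded linear combination of the coefficients of $P_{k+1}$ of degree below $|\alpha|$.

Solve in order of increasing degree. For slow $\alpha$, set $c_{0,\alpha}=0$ and solve forward. For fast $\alpha$, let $c_{t,\alpha}$ be the coefficient of $P$ and solve backward. All linear coefficients then vanish. Induction on the degree gives $|c_{k,\alpha}|\le C\beta^{t-k}$, since the two recursions are bounded respectively by
$$C\beta^{t-k}\sum_{l\ge0}(\beta/a)^l\qquad\text{and}\qquad C\beta^{t-k}\sum_{l\ge0}(\mu^\alpha/\beta)^l .$$

Summing the Taylor remainders along a stored trajectory yields
$$|P_t(x_t^j)|\le|P_0(x_0^j)|+C\sum_{k<t}\beta^{t-k}(\delta b_0^k)^s\le C\delta^2\beta^t.$$
Thus $w=P-P_t$ contains only slow monomials, has $\nabla w(0)=\nabla P(0)$, and is bounded by $C\delta^2\beta^t$ at the stored states. By (12), $\|w\|_t\le C\delta^2a_0^t$. Markov's polynomial inequality on the inner ball in (10) gives $|\nabla w(0)|\le C\delta$. $\blacksquare$

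### B. Closed-Loop Guarantees

In Propositions 1–3, Assumptions 1–3 hold, $s>r$, $\delta$ is small and $M$ is as in Lemma 3. No non-resonance condition is needed. Each statement holds with probability at least $1-p$ over the data, simultaneously for all times and all initial states considered.

**Proposition 1.** *(Feasibility)* Problem (4) is feasible for all $t$ and $x$. Moreover,
$$|\pi_t(x)-\kappa_t(x)|\le C(\delta+|x|)\,|x|\qquad\text{for }x\in B_1.\tag{13}$$

*Proof.* By Lemma 3, the set $\mathcal P_t$ is bounded, so (7) is finite. On $B_1$ it is at most $C\delta|x|+C|x|^2$. Now apply (6). $\blacksquare$

**Proposition 2.** *(Convergence)* There is a constant $\rho>0$, independent of $\delta$, with the following property. If $x_{t+1}=f_t(x_t,\pi_t(x_t))+d_t$ with $|x_0|\le\rho$ and $\sup_t|d_t|\le\rho$, then $x_t\in B_1$ and
$$|x_t|\le C\big(b_0^t|x_0|+\sup_k|d_k|\big)\qquad\text{for all }t.$$

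*Proof.* By (13) and Assumption 1,
$$|x_{t+1}|_{t+1}\le\big(b_1+C(\delta+|x_t|)\big)|x_t|_t+C|d_t| .$$
The factor in parentheses is at most $b_0$ while $\delta$ and $|x_t|$ are below a constant. For small $\rho$, induction keeps $|x_t|$ below that constant and gives the bound. $\blacksquare$

**Proposition 3.** *(Cost and constraints)* Consider the undisturbed closed loop (1), (5) with $x_0\in B_\delta$. Let $(\bar x_t,\bar u_t)$ be the demonstrator's trajectory from $x_0$. For $\Lambda$-Lipschitz stage costs $h_t$,
$$\sum_{t\ge0}|h_t(x_t,u_t)-h_t(\bar x_t,\bar u_t)|\le C\delta^2 .$$
If $M+1\ge\binom{n+s-1}{n}$, the bound improves to $C\delta^s$, and $x_t\in\mathcal R_t$ for all $t$.

*Proof.* Let $\epsilon_t=|\pi_t(x_t)-\kappa_t(x_t)|$. By (9),
$$|x_{t+1}-\bar x_{t+1}|_{t+1}\le b_0|x_t-\bar x_t|_t+C\epsilon_t.$$
The cost difference is therefore at most $C\sum_t\epsilon_t$. Propositions 1 and 2 give $\epsilon_t\le C\delta^2b_0^t$, which proves the first claim.

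For the second, apply Lemma 2 to all polynomials of degree less than $s$ that vanish at $0$. By (6) and (7), $\epsilon_t\le C\delta^s(\sigma\beta)^t$ whenever $x_t\in\mathcal R_t$. Suppose that $x_t=\Phi_t(\xi_t)$ with $|\xi_t|\le3\delta/2$. By the covering property, $x_{t+1}=\Phi_{t+1}(\xi_{t+1})$ with
$$|\xi_{t+1}-\xi_t|\le C\delta^s(\sigma\beta/a_0)^t .$$
These increments sum to at most $C\delta^s\le\delta/2$. The induction, started at $\xi_0=x_0$, therefore continues for all $t$. $\blacksquare$

In the second case the policy satisfies every constraint $x_t\in\mathcal X_t$ that the demonstrator satisfies from all of $B_{2\delta}$. The sets $\mathcal X_t$ need not be convex or tightened.

### C. Convex Weights

The *convex policy* selects any $\lambda\ge0$ satisfying the constraints of (4) and applies $\sum_j\lambda_ju_t^j$. This includes the policy of [1] restricted to same-time data.

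**Proposition 4.** *(Convex weights)* Let the stored initial states be arbitrary points of $B_\delta$, with $\delta$ small.

1. Let Assumptions 1 and 2 hold with $s\ge2$ and $b^2<a$. If $\operatorname{Conv}\{x_0^j\}$ contains the ball of radius $C\delta^2$ about $x_0$, the convex policy is feasible for all $t$.
2. If $b^2>a$, there is a quadratic system satisfying these assumptions on which, for every $M$ and almost every $x_0$, the convex policy becomes infeasible in finite time.

*Proof.* 1) While the policy is feasible, $|x_t|\le C\delta b_0^t$, and Taylor expansion gives $|x_{t+1}-A_tx_t|\le C\delta^2b_0^{2t}$. The stored states obey the same bound. Since $b_0^2<a$, feasibility up to time $t-1$ implies
$$|A_{0,t}x_t-x_0|\le C_1\delta^2,\qquad|A_{0,t}x_t^j-x_0^j|\le C_1\delta^2.$$
Take the radius in the statement to be $2C_1\delta^2$. For every unit vector $v$,
$$\max_jv^\top A_{0,t}x_t^j\ge v^\top x_0+C_1\delta^2\ge v^\top A_{0,t}x_t .$$
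Hence $x_t\in\operatorname{Conv}\{x_t^j\}$, and the policy is feasible at time $t$.

2) Write $x=(z,y)\in\mathbb R^{n-1}\times\mathbb R$. Take $z_{t+1}=bz_t$, $y_{t+1}=ay_t+|z_t|^2+u_t$ and $\kappa_t=0$. The policy applies zero input, so $y_t=a^ty_0+k_t|z_0|^2$ with $k_t=(b^{2t}-a^t)/(b^2-a)$. Feasibility at time $t$ implies
$$k_t\sum_j\lambda_j|z_0^j-z_0|^2=a^t\Big(y_0-\sum_j\lambda_jy_0^j\Big).$$
If $z_0$ differs from every $z_0^j$, the sum on the left is bounded away from zero. Since $k_t/a^t\to\infty$, the equality eventually fails. $\blacksquare$

### D. Lower Bounds

As in [6], we hide an unstable gain from the data. Here the contraction itself hides it, although the initial states have a full-dimensional density. Divergence then follows as in the uncertainty threshold principle [13].

Write $x=(z,y)$ as above, and use one unconstrained input, ignoring any others. Consider
$$x_{t+1}=\operatorname{diag}(\mu)x_t+e_n\big(u_t+\theta_ty_t+\varphi_t(z_t)\big),\qquad\kappa_t(x)=-\theta_ty-\varphi_t(z).\tag{14}$$
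The gains $\theta_t$ are independent and uniform on $[-5,5]$. The random functions $\varphi_t$ are independent of the gains, vanish at $0$, and have $C^s$ norm at most $\varepsilon$ on $B_1$, for any prescribed $\varepsilon\in(0,1]$.

The demonstrated closed loop is exactly $\operatorname{diag}(\mu)$. Assumptions 1, 2 and 4 therefore hold with $\Lambda=5$ and $\Gamma=1$, and the plant is arbitrarily close to a linear one. In this subsection $\delta\in(0,1)$ is arbitrary but fixed, Assumption 3 holds, and $x_0$ is uniform on $B_\delta$. Probabilities include the independent draw of the system.

We use the following elementary bound. If $\theta$ is uniform on an interval of length $\ell$, then
$$\mathbb E|\theta+v|^{-1/2}\le(8/\ell)^{1/2}\qquad\text{for all }v\in\mathbb R.\tag{15}$$

**Proposition 5.** *(Too few trajectories)* Let $\mu$ be non-resonant and $M<N_\mu$. There are random polynomials $\varphi_t$ for which $\mathbb P(x_T\in B_1)\to0$ as $T\to\infty$, uniformly over all learners.

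*Proof.* The set $I=\{\alpha\ne0:\mu^\alpha>a\}$ has $N_\mu-1\ge M$ elements, and its monomials involve only $z$. Let $\varphi_t=\sum_{\alpha\in I}c_{t,\alpha}z^\alpha$, with independent coefficients uniform on a small interval $[-\varepsilon',\varepsilon']$.

These monomials are linearly independent, so their evaluation matrix at $z_0^1,\dots,z_0^M$ has rank $M$ almost surely. Let $q=\sum_{\alpha\in I}q_\alpha z^\alpha$ be the minimum-norm solution of $q(z_0^j)=y_0^j$, and set
$$q_t(z)=\sum_{\alpha\in I}q_\alpha(a/\mu^\alpha)^tz^\alpha,\qquad\tilde\varphi_t=\varphi_t+\theta_tq_t.$$
Then $y_t^j=q_t(z_t^j)$ and $u_t^j=-\tilde\varphi_t(z_t^j)$.

Let $\mathcal G$ be generated by all initial states, all $\tilde\varphi_t$ and the learner's random seed. The stored data are $\mathcal G$-measurable. Given $\mathcal G$, the gains are independent. Each $\theta_t$ is uniform on the set of $\theta\in[-5,5]$ for which $\tilde\varphi_t-\theta q_t$ has coefficients in $[-\varepsilon',\varepsilon']$. This set is an interval of length $\ell_t>0$ almost surely.

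Given the initial states, the probability that $\ell_t<10$ is at most $(10/\varepsilon')\sum_\alpha|q_\alpha|(a/\mu^\alpha)^t$, which is summable in $t$. By the Borel–Cantelli lemma, almost surely $\ell_t=10$ for all large $t$.

Along the learner's trajectory, $\tilde y_t=y_t-q_t(z_t)=y_t-a^tq(z_0)$ satisfies
$$\tilde y_{t+1}=\theta_t\tilde y_t+\big[a\tilde y_t+u_t+\tilde\varphi_t(z_t)\big].$$
The bracket is determined by $\mathcal G$ and $\theta_0,\dots,\theta_{t-1}$. Also $\tilde y_0\ne0$ almost surely. Applying (15) at each step gives
$$\mathbb E\big[|\tilde y_T|^{-1/2}\,\big|\,\mathcal G\big]\le|\tilde y_0|^{-1/2}\prod_{t<T}(8/\ell_t)^{1/2}.$$
The right side does not depend on the learner and tends to zero almost surely. Finally, $x_T\in B_1$ implies $|\tilde y_T|\le1+|q(z_0)|$. Markov's inequality and bounded convergence finish the proof. $\blacksquare$

**Proposition 6.** *(Too little smoothness)* Let $s<r$. There are random $C^s$ functions $\varphi_t$ such that every learner satisfies
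$$\mathbb P(x_T\in B_1)\le C(M+1)^2e^{-cT}\qquad\text{for all }M,T.$$
Here $c>0$ depends only on $a,b,s$, while $C$ may also depend on $n,\delta,\varepsilon$.

*Proof.* Define $\omega\in(0,1)$ by $\omega^{2s+2}=a/b^s$, and put $\Delta_t=(b\omega)^t$. Let $\psi(v)=(v(1-v))^{s+1}$ on $[0,1]$ and $\psi=0$ elsewhere. With $z^{(1)}$ the first coordinate of $z$, set
$$\varphi_t(z)=\varepsilon'\Delta_t^s\sum_{i\in\mathbb Z}c_{t,i}\,\psi\big(z^{(1)}/\Delta_t-i\big),$$
where the $c_{t,i}$ are independent and uniform on $[-1,1]$. For small $\varepsilon'$, the $C^s$ norm is at most $\varepsilon$.

Along any trajectory, $z_t^{(1)}/\Delta_t=z_0^{(1)}/\omega^t$. Consider these $M+1$ numbers for the learner and the stored trajectories $j\ge1$. Let $E$ be the event that, for all $t\ge t_0$, they have distinct integer parts and are at distance at least $\omega^t$ from $\mathbb Z$. The initial coordinates are independent, with bounded densities and supports. A union bound gives $\mathbb P(E^c)\le C(M+1)^2\omega^{t_0}$.

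Condition on initial states in $E$. For $t\ge t_0$, the values $\varphi_t(z_t)$ and $\varphi_t(z_t^j)$, $j\ge1$, are independent. Each is uniform on an interval of length at least
$$\Delta_t^s\,\omega^{(s+1)t}/C=(a/\omega)^t/C.$$
Delete the terms $\theta_ty_t^j$ from the stored inputs for $t\ge t_0$. Since $|\theta_ty_t^j|\le5a^t$, this changes the joint law of the gains, the values $\varphi_t(z_t)$ and the data by at most $CM\omega^{t_0}$ in total variation.

In the modified experiment, for each $t\ge t_0$, the variables $\theta_t$ and $\varphi_t(z_t)$ are independent of the data and of the learner's past. Apply (15) first to $\varphi_{t_0}(z_{t_0})$, and then to $\theta_t$ for $t_0<t<T$. This gives
$$\mathbb E|y_T|^{-1/2}\le Ca^{-t_0/2}(4/5)^{(T-t_0)/2}.$$
Choose $t_0=\lfloor c_1T\rfloor$, with $c_1\in(0,1)$ so small that the right side decays exponentially. Markov's inequality, together with the two errors above, proves the claim. $\blacksquare$

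*Proof of Theorem 1.* Sufficiency follows from Proposition 2 with $\delta\le\rho$.

For necessity in part 2, Propositions 5 and 6 show that the probability of staying in $B_1$ forever is zero on average over the systems (14). For each learner it is therefore zero on some fixed system of the class. For part 1, take $\mu=(b,\dots,b,a)$. This vector is non-resonant when $r$ is not an integer, and $N_\mu=N$. $\blacksquare$

## V. Examples

### A. Example I: Two States

For $\mu=(0.9,0.85)$ we have $r\approx1.54$. Three trajectories suffice for $C^2$ systems, and Proposition 4 justifies convex weights.

For $\mu=(0.9,0.5)$ we have $r\approx6.58$. Eight trajectories are necessary and sufficient for the $C^7$ class, and no finite number suffices for the $C^6$ class. Making one closed-loop mode faster can thus make a controller much harder to replace.

### B. Example II: More States

Table I evaluates Theorem 1 when only the extreme rates are specified.

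**Table I.** Least total number of trajectories, $N+1$, for $s>r$.

| | $1<r<2$ | $2<r<3$ | $3<r<4$ | $4<r<5$ |
|---|---|---|---|---|
| $n=2$ | 3 | 4 | 5 | 6 |
| $n=3$ | 4 | 7 | 11 | 16 |
| $n=5$ | 6 | 16 | 36 | 71 |

A particular spectrum can need far fewer. For $\mu=(0.95,0.9,0.88,0.86,0.84)$ we have $r\approx3.40$. The slow indices are the five unit vectors, $2e_1$, $3e_1$ and $e_1+e_2$. The exact number is therefore 9 rather than 36, and the policy attains it without knowing $\mu$.

## VI. Conclusions

For smooth time-varying systems with exact data near a contracting nominal trajectory, we determined the worst-case number of stored trajectories at all non-resonant rates. When $s>r$, this number does not depend on the task length, and a linear program attains it with stability and cost guarantees. When $s<r$, it grows at least exponentially for every method.

At resonant rates with $s>r$ our upper bound still holds, but we have not shown that it is minimal. The case $s=r$ is open. The analysis uses exponentially small differences between stored states, so it does not cover noisy recordings such as those in the experiments of [1].

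## VII. Appendix

In this Appendix we prove Lemma 1. Step 1 is a finite-time version of Sternberg's conjugacy argument [12]. Step 3 is the standard passage from a growth bound to a Remez inequality, as in [14]. The new ingredient is the sublinear growth bound in Step 2.

We use Cartan's estimate in the following form [15, Ch. I, Thm. 11]. Let $\phi$ be holomorphic on $|\zeta|\le2eR$, with $\phi(0)=1$ and $|\phi|\le e^L$, and let $0<\eta'\le1$. Then
$$\log|\phi(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta'}\Big)L$$
on $|\zeta|\le R$, outside discs whose radii sum to at most $4\eta'R$.

*Proof of Lemma 1.* Assume $P\ne0$. Pass to linear coordinates in which the norms $|\cdot|_k$ are Euclidean. The set $B_{2\delta}$ becomes a subset of $B_{\delta'}$, with $\delta'=C\delta$, and $\xi$ has density at most $C\delta'^{-n}$.

**Step 1: reduction to polynomial maps.** Let $G_k$ be the Taylor polynomial of $F_k$ at $0$ of degree $s-1$. After decreasing $\rho_0$, it satisfies (9) and the covering property on both the real and the complex ball of radius $\rho_0$. Moreover $|F_k(x)-G_k(x)|\le C_0|x|^s$ for real $x$ in this ball.

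For $\xi\in B_{\delta'}$, put $x_k=\Phi_k(\xi)$ and $y_t=x_t$. We construct $y_k$ backward so that
$$G_k(y_k)=y_{k+1},\qquad|y_k-x_k|\le C_1(\delta'b_0^k)^s,\qquad C_1=\frac{C_0}{a_0-b_0^s}.$$
Given $y_{k+1}$, we have
$$|y_{k+1}-G_k(x_k)|\le(C_1b_0^s+C_0)(\delta'b_0^k)^s=a_0C_1(\delta'b_0^k)^s.$$
The covering property supplies a real $y_k$, which is unique by (9). For small $\delta$ we have $|y_k|\le2\delta'b_0^k$.

Set $H(\xi)=y_0$ and $w=P\circ G_{t-1}\circ\dots\circ G_0$. Then
$$P\circ\Phi_t=w\circ H,\qquad H(B_{\delta'})\subseteq B_{2\delta'}.\tag{16}$$
The map $H$ is $C^1$, and it is injective because $\Phi_t$ is. Its Jacobian determinant is
$$\prod_{k<t}\frac{\det DF_k(x_k)}{\det DG_k(y_k)}=\prod_{k<t}\big(1+O(\delta'b_0^k)\big)\ge\tfrac12 .$$
Hence $H(\xi)$ has density at most $C\delta'^{-n}$, uniformly in $t$.

**Step 2: sublinear growth.** Let $w_k=P\circ G_{t-1}\circ\dots\circ G_k$, so that $w_0=w$ and $w_t=P$. Let $L_k(\varrho)$ be the logarithm of the maximum of $|w_k|$ on the complex ball of radius $\varrho\rho_0$. By Hadamard's three-circles theorem, $L_k$ is convex in $\log\varrho$. Contraction and covering give, respectively,
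$$L_{k-1}(1)\le L_k(b_0),\qquad L_k(a_0^{k+1})\le L_0(a_0).$$

Put $E_k=L_k(1)-L_0(a_0)$. Since $b_0=(a_0^{k+1})^{\gamma/(k+1)}$, convexity and these two inequalities yield
$$E_{k-1}\le\Big(1-\frac{\gamma}{k+1}\Big)E_k .$$
Because $w_t=P$ has degree less than $s$,
$$E_t\le L_t(1)-L_t(a_0^{t+1})\le s(t+1)\log(1/a_0).$$
Therefore, with $K=(t+1)^{1-\gamma}$,
$$E_0\le C(t+1)\prod_{k=1}^t\Big(1-\frac{\gamma}{k+1}\Big)\le CK .$$

By convexity, $L_0(\varrho)-L_0(a_0\varrho)\le E_0$ for every $\varrho\le1$. Let $V(\varrho)$ be the maximum of $|w|$ on the complex ball of radius $\varrho$. For $24\delta'\le\rho_0$ we obtain
$$V(24\delta')\le e^{CK}V(\delta').\tag{17}$$

**Step 3: small values.** Let $S$ be the maximum of $|w|$ on the real ball $B_{2\delta'}$, attained at $y^*$. By (16), $S\ge\|P\|_t$.

Take $x+iy$ in the complex ball of radius $\delta'$. The function $\zeta\mapsto w(x+\zeta y)$ is bounded by $S$ on $[-1,1]$ and by $V(24\delta')$ on $|\zeta|\le2$. The two-constants theorem at $\zeta=i$ gives
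$$V(\delta')\le S^{\vartheta}V(24\delta')^{1-\vartheta}$$
for an absolute constant $\vartheta\in(0,1)$. With (17), this yields $V(24\delta')\le e^{CK}S$.

For each real unit vector $v$, apply Cartan's estimate to $\phi(\zeta)=w(y^*+\zeta v)/w(y^*)$, with $R=4\delta'$ and $L=CK$. This is allowed because $2\delta'+2eR\le24\delta'$. Integrating in polar coordinates about $y^*$ shows that
$$|w|\ge S\exp\Big(-CK\Big(2+\log\frac{3e}{2\eta'}\Big)\Big)$$
on $B_{2\delta'}$, outside a set of volume at most $C\eta'\delta'^n$.

By Step 1, $H(\xi)$ falls in this set with probability at most $C\eta'$. Choose $\eta'=\eta/C$. Since $\eta\le\frac12$, the lower bound is at least $\eta^{CK}\|P\|_t$, and (16) gives (11). $\blacksquare$
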